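\documentclass[twoside,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\L{\mathcal{L}}

\providecommand{\keywords}[1]{{\textit{Keywords:}} #1}

\title{A Pointwise Proof of the Oracle Bound\\ for Localized Graph Signal Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle bound of de Loynes, Navarro and Olivier for thresholding a graph signal on an approximation $I$ of its Fourier support. The original argument invokes the oracle inequality for Parseval frames, whose usual proof analyzes the Gaussian risk function of soft thresholding. We never compute that function. Two inequalities between real numbers and one Gaussian integral give the bound, with a smaller remainder term. As in the original analysis, $I$ does not depend on the realization of the noise. We show that this convention is necessary: if $I$ is selected from the very observation being denoised, the bound can fail for every estimator. Our argument then still gives the bound, for an enlarged threshold, up to an explicit factor that tends to $1$ as the number of eigenvalues per interval grows.
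\end{abstract}

\keywords{Nonparametric regression; Oracle inequalities; Soft thresholding; Parseval frames; Graph signal processing}

\section{Introduction}

A standard way to denoise a signal is to expand it in a dictionary and shrink the coefficients. For orthonormal bases, Donoho and Johnstone \cite{DJ} proved that soft thresholding comes within a logarithmic factor of an oracle that knows which coefficients exceed the noise level. On a graph, dictionaries are commonly built from the Laplacian $\L$, following \cite{HVG}. G\"obel, Blanchard and von Luxburg built Parseval frames in this way and proved the corresponding oracle inequality \cite[Theorem 3]{GBL}, which they trace to Cand\`es \cite{Can}.

De Loynes, Navarro and Olivier \cite{LNO} added a localization step for frequency sparse signals. From $\widetilde f=f+\xi$ with $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$, their procedure selects a part $I$ of the spectrum by $\chi^2$-tests, then thresholds in a Parseval frame of the associated subspace, of dimension $n_I$. Their main result \cite[Theorem 11]{LNO} is that the resulting estimator satisfies
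\begin{equation}\label{eq:LNO}
\E\|f-\widehat f\|_2^2\leq \E\|f-f_I\|_2^2+(2\log n_I+1)\big(\sigma^2+OB(f_I)\big),
\end{equation}
where $f_I$ is the projection of $f$ and $OB$ is the keep-or-kill oracle bound. Their proof is Pythagoras' theorem followed by a citation of \cite[Theorem 3]{GBL}. The substance therefore lies in the scalar risk bound of \cite{DJ}, which is classically obtained from an exact formula for the risk (see \cite{DJ,Joh}).

In this paper, we prove \eqref{eq:LNO} from first principles by bounding the thresholding error \emph{before} taking expectations. One pointwise bound handles the coefficients that the oracle kills, another handles those that it keeps, and both hold for every value of the noise. The complete argument occupies Section \ref{sec:mainproof}. It uses so little about the noise that it also applies after conditioning on the outcome of the tests, a situation that \cite[Theorem 3]{GBL} does not cover.

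Section \ref{sec:frames} fixes the notation and describes the estimator. Section \ref{sec:bounds} states the oracle bound, compares our proof with earlier ones, and treats supports selected from the same observation. Section \ref{sec:conclusion} concludes, and Section \ref{sec:proofs} contains all the proofs.

\section{Localized Parseval frames for graph signals}\label{sec:frames}

This section recalls the objects appearing in \eqref{eq:LNO} and spells out the conventions under which it is established in \cite{LNO}.

\subsection{Spectral projections and frames}

Let $\L$ be the Laplacian of an undirected weighted graph on $n$ vertices, and let $I_\L$ be the smallest interval containing its spectrum. For $I\subset I_\L$, let $P_I$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue in $I$. We write $f_I=P_If$ and $n_I=\mathrm{Tr}\,P_I$. When $n_I=0$, we read $\log n_I$ as $0$.

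To each $I$ we attach a Parseval frame of the range of $P_I$, that is, a finite family $(r_i)_i$ of non-zero vectors of this range with $\sum_i r_ir_i^T=P_I$. The frame used in \cite{LNO} consists of the non-zero vectors $\sqrt{\psi_j}(\L)P_I\delta_m$, where $(\psi_j)_j$ is a partition of unity and $\delta_m$ is the indicator of vertex $m$. Our results hold for any choice. The matrix $W$ with columns $r_i$ satisfies $WW^T=P_I$. Applying this identity to $f$, taking operator norms, and taking traces gives, respectively,
\begin{equation}\label{eq:frame}
f_I=\sum_i\langle f,r_i\rangle r_i,\qquad
\Big\|\sum_i c_ir_i\Big\|_2^2\leq\sum_i c_i^2,\qquad
\sum_i\|r_i\|_2^2=n_I.
\end{equation}

\subsection{Thresholding and support approximation}\label{sec:estimator}

Let $S_t(y)=\mathrm{sgn}(y)(|y|-t)_+$ denote soft thresholding at level $t\geq0$. The estimator and the oracle bound of \cite[Equations (16) and (21)]{GBL}, localized at $I$, are
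\begin{gather*}
\widehat f=T(\widetilde f),\quad\text{where}\quad T(y)=\sum_i S_{t_1\|r_i\|_2}\big(\langle y,r_i\rangle\big)\,r_i,\\
OB(f_I)=\sum_i\min\big(\langle f,r_i\rangle^2,\ \sigma^2\|r_i\|_2^2\big).
\end{gather*}
This $\widehat f$ is the output of \cite[Algorithm 3]{LNO} when the component outside $I$ is discarded, which is the meaning given to the hypothesis ``$t_2=0$'' in the proof of \cite[Theorem 11]{LNO}. The threshold in that theorem is inherited from \cite[Theorem 3]{GBL}, namely $t_1=\sigma\sqrt{2\log n_I}$.

To define $I$, fix $\alpha\in(0,1)$ and a partition $I_\L=\sqcup_{1\leq k\leq K}I_k$. We abbreviate $n_{I_k},f_{I_k},\xi_{I_k},\widetilde f_{I_k}$ to $n_k,f_k,\xi_k,\widetilde f_k$, and assume $n_k\geq1$. Let $\Gamma_d$ denote a $\chi^2(d)$ variable independent of $\xi$. Then \cite[Algorithm 1]{LNO} returns
\[
I=\bigsqcup_{k:\,p_k\leq\alpha}I_k,\qquad p_k=\PP\big(\sigma^2\Gamma_{n_k}>\|\widetilde f_k\|_2^2\big).
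\]
This probability can be understood in two ways.
\begin{itemize}
\item[(A)] It is taken over both $\Gamma_{n_k}$ and $\xi$, so that $I$ is deterministic. This is how $p_k$ is evaluated in the proofs of \cite[Lemmas 8 and 9]{LNO}. It also makes the right-hand side of \eqref{eq:LNO}, where $n_I$ and $OB(f_I)$ stand outside any expectation, a number.
\item[(B)] It is taken over $\Gamma_{n_k}$ only, as when the algorithm is run on data. Then $I$ is a function of $\xi$.
\end{itemize}

\section{Oracle bounds for localized denoising}\label{sec:bounds}

We first state the oracle bound in a form that covers convention (A), and relate its proof to earlier work. We then turn to convention (B).

\subsection{The oracle bound from a pointwise inequality}

The following deterministic lemma is our only tool.

\begin{lem}\label{lem:point}
Let $a,z\in\R$ and $t\geq0$, and let $s\in\{-1,1\}$ satisfy $a=s|a|$. Then $\Delta=S_t(a+z)-a$ satisfies
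\[
|\Delta|\leq\max\big(|a|,\,|z|-t\big)\qquad\text{and}\qquad|\Delta|\leq|z-st|.
\]
\end{lem}

Squaring these bounds, taking expectations and summing over the frame yields the theorem.

\begin{thm}\label{thm:main}
Let $I\subset I_\L$ be any deterministic set, for instance the support approximation under convention {\rm(A)}, and let $t_1=\sigma\sqrt{2\log n_I}$. Then, for every signal $f$,
\begin{equation}\label{eq:main}
\E\|f-\widehat f\|_2^2\leq\|f-f_I\|_2^2+\sigma^2+(2\log n_I+1)\,OB(f_I).
\end{equation}
In particular, \eqref{eq:LNO} holds. If $I$ is random and independent of $\xi$, then \eqref{eq:main} holds conditionally on $I$.
\end{thm}

The last assertion covers tests performed on an independent noisy copy of $f$. The choice $I=I_\L$ recovers \cite[Theorem 3]{GBL}.

\subsection{Connections with known proofs}

The passage from a frame to its coefficients through \eqref{eq:frame} is standard \cite{Can,GBL}. What we simplify is the remaining step, which is to show that the risk $R(a)=\E(S_t(a+Z)-a)^2$, with $Z\sim\mathcal N(0,1)$, satisfies
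\begin{equation}\label{eq:scalar}
R(a)\leq\min\big(a^2+R(0),\ 1+t^2\big).
\end{equation}
The shortest earlier proof that we know (see \cite{Joh}) has four steps. One writes $R(a)$ as a sum of three integrals with endpoints depending on $a$. One differentiates to find $R'(a)=2a\,\PP(|a+Z|\leq t)$. One integrates $R'(a)\leq2a$ to get the first bound. Finally, one combines monotonicity with the limit of $R$ at infinity to get the second.

Lemma \ref{lem:point} replaces all four steps, since the two bounds in \eqref{eq:scalar} follow by taking mean squares in its two inequalities. No risk formula, derivative, limit or Stein identity is needed. We keep the classical estimate $R(0)\leq e^{-t^2/2}$, which takes one line. The smaller remainder in \eqref{eq:main} can also be read off the classical bounds.

The ingredients of Lemma \ref{lem:point} have precedents. For $a\neq0$, its second inequality is the scalar case of a bound of Oymak and Hassibi on proximal maps \cite[Lemma 4.2]{OH}. For $|z|\leq t$, its first inequality is the shrinkage property exploited by Donoho \cite{Don}. The familiar pointwise argument is restricted to that event, where it gives $|\Delta|\leq\min(|a|,2t)$. This produces $4t^2$ in place of $1+t^2$, and the complementary event needs separate treatment. Using two bounds valid for all $z$ avoids both drawbacks. For oracle inequalities under non-Gaussian noise, see Averkamp and Houdr\'e \cite{AH}.

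\subsection{The case of a support selected from the same observation}\label{sec:same}

Nothing in this subsection is needed for Theorem \ref{thm:main}. Under convention (B), the right-hand side of \eqref{eq:LNO} is random, and the natural statement to consider is
\begin{equation}\label{eq:avg}
\E\|f-\widehat f\|_2^2\leq\E\|f-f_I\|_2^2+\E\Big[(2\log n_I+1)\big(\sigma^2+OB(f_I)\big)\Big].
\end{equation}
This statement is false in general, and no rule for choosing the thresholds from the data repairs it.

\begin{prp}\label{prp:counter}
Adopt convention {\rm(B)}. Suppose that $n_k=1$ for all $k$, as can be arranged on a path graph, and that $\alpha=1/n$. Then, whatever the frames,
\begin{enumerate}
\item for $n=1000$ and $t_1=\sigma\sqrt{2\log n_I}$, Inequality \eqref{eq:avg} fails at $f=0$;
\item for all large $n$, no estimator $\widehat f$ satisfies \eqref{eq:avg} for every $f$.
\end{enumerate}
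\end{prp}

The cause is selection bias: the noise on an interval that passed its test follows a truncated Gaussian law (see \cite{HMC} for inference in this situation). The proof of Theorem \ref{thm:main}, however, only needs a mean, a variance and a tail estimate, and these can still be controlled. Define $q_k$ by $\PP(\Gamma_{n_k}\geq q_k)=\alpha$, and set
\[
\kappa=\max_{1\leq k\leq K}\frac{\PP(\Gamma_{n_k+2}\geq q_k)}{\alpha}\ \geq1.
\]

\begin{thm}\label{thm:same}
Adopt convention {\rm(B)} and let $t_1=\sigma\sqrt{2\kappa\log n_I}$. Then, for every signal $f$,
\[
\E\|f-\widehat f\|_2^2\leq\big(\kappa+\sqrt{\kappa^2-\kappa}\big)\,
\E\Big[\|f-f_I\|_2^2+\sigma^2+(2\log n_I+1)\,OB(f_I)\Big].
\]
Moreover, $\kappa-1-\log\kappa\leq2\log(1/\alpha)/\min_kn_k$.
\end{thm}

Both $\kappa$ and the leading factor thus tend to $1$ as $\min_kn_k/\log(1/\alpha)\to\infty$, uniformly in the graph, the signal and the number $K$ of intervals.

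\section{Conclusion and future works}\label{sec:conclusion}

The oracle bound of \cite{LNO}, together with the frame inequality behind it, follows from two pointwise properties of soft thresholding. When one observation serves both to select the support and to denoise, the bound can fail, but the same argument restores it up to an explicit factor. We have not tried to optimize this factor. It would also be useful to account for the estimation of $\sigma$ and for the Chebyshev approximation of the projections, both of which are taken to be exact here, as they are in \cite[Theorem 11]{LNO}.

\section{Proofs}\label{sec:proofs}

\subsection{The oracle bound}\label{sec:mainproof}

\begin{proof}[Proof of Lemma \ref{lem:point}]
Since $S_t(y)$ is the point of $[y-t,y+t]$ nearest to $0$, the error $\Delta$ is the point of $[z-t,z+t]$ nearest to $-a$. Hence $\min(-a,z+t)\leq\Delta\leq\max(-a,z-t)$, which gives the first bound. The second holds because $a=S_t(a+st)$ and $S_t$ is $1$-Lipschitz.
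\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By conditioning, we may take $I$ deterministic. If $n_I=0$, then $\widehat f=f_I=0$ and there is nothing to prove. Otherwise, set $t=\sqrt{2\log n_I}$ and $\sigma_i=\sigma\|r_i\|_2$, and let
\[
a_i=\langle f,r_i\rangle/\sigma_i,\qquad Z_i=\langle\xi,r_i\rangle/\sigma_i,\qquad\Delta_i=S_t(a_i+Z_i)-a_i.
\]
Each $Z_i$ has the standard normal density $\phi$, so that
\begin{equation}\label{eq:three}
\E Z_i=0,\qquad\E Z_i^2\leq1,\qquad\E(|Z_i|-t)_+^2\leq1/n_I.
\end{equation}
Indeed, the last expectation is $2\int_0^\infty u^2\phi(u+t)\,du\leq2e^{-t^2/2}\int_0^\infty u^2\phi(u)\,du=1/n_I$. Taking mean squares in Lemma \ref{lem:point} gives
\[
\E\Delta_i^2\leq\min\big(a_i^2+1/n_I,\ 1+t^2\big)\leq1/n_I+(1+t^2)\min(a_i^2,1).
\]
By \eqref{eq:frame}, we have $\widehat f-f_I=\sum_i\sigma_i\Delta_ir_i$ and $\sum_i\sigma_i^2=n_I\sigma^2$, and therefore
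\begin{equation}\label{eq:inside}
\E\|\widehat f-f_I\|_2^2\leq\sum_i\sigma_i^2\,\E\Delta_i^2\leq\sigma^2+(2\log n_I+1)\,OB(f_I).
\end{equation}
Since $f-f_I$ is orthogonal to $\widehat f-f_I$, adding $\|f-f_I\|_2^2$ yields \eqref{eq:main}.
\end{proof}

\subsection{Selection from the same observation}

By scaling, we assume from now on that $\sigma=1$. Under convention (B), the interval $I_k$ is selected exactly on the event $A_k=\{\|\widetilde f_k\|_2^2\geq q_k\}$.

\begin{proof}[Proof of Proposition \ref{prp:counter}]
Let $Z\sim\mathcal N(0,1)$ and define $\tau$ by $\PP(|Z|\geq\tau)=1/n$. Write $\theta_k$ and $Y_k$ for the coordinates of $f$ and $\widetilde f$ in an orthonormal eigenbasis. Then $A_k=\{|Y_k|\geq\tau\}$.
\begin{enumerate}
\item For $f=0$, the variable $n_I$ is binomial with parameters $n$ and $1/n$. The right-hand side of \eqref{eq:avg} is thus at most $\E(2n_I+1)=3$. The event $\{n_I=1\}$ has probability $(1-1/n)^{n-1}>1/e$. On it, $t_1=0$, so that $\widehat f=\widetilde f_I$ and the loss is at least $\tau^2$. As $\tau>3$ for $n=1000$, the left-hand side exceeds $9/e>3$.

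\item Draw the $\theta_k$ independently, equal to $\tau$ with probability $1/n$ and to $0$ otherwise, and average \eqref{eq:avg} over this prior. Now $n_I$ is binomial with mean at most $2$, so $\E n_I^2\leq6$. Also $OB(f_I)\leq n_I$ by \eqref{eq:frame}. The averaged right-hand side is therefore at most
\[
\tau^2\,\PP(|\tau+Z|<\tau)+\E\big[(2n_I+1)(n_I+1)\big]\leq\tau^2/2+19.
\]
The averaged left-hand side is at least the risk of the posterior mean. With $w=\PP(\theta_1=\tau\mid Y_1)$, this risk equals
\[
n\tau^2\,\E[w(1-w)]=\tau^2\,\E[1-w\mid\theta_1=\tau]
=\tau^2\,\E\bigg[\Big(1+\frac{e^{\tau^2/2+\tau Z}}{n-1}\Big)^{-1}\bigg].
\]
The tail bound $1/n\leq2\phi(\tau)/\tau$ gives $e^{\tau^2/2}\leq(n-1)/\tau$ for $n\geq5$. By symmetry, $\E[(1+e^{\tau Z})^{-1}]=1/2$. So the risk exceeds $\tau^2/2$ by at least
\[
\tau^2\,\E\Big[\frac1{1+e^{\tau Z}/\tau}-\frac1{1+e^{\tau Z}}\Big].
\]
For $\tau\geq1$ the bracket is non-negative, and it is at least $1/3$ when $2\leq e^{\tau Z}\leq\tau/2$. As $n\to\infty$, we have $\tau\to\infty$, and this event has probability equivalent to $\phi(0)(\log\tau)/\tau$. The excess thus tends to infinity, and is eventually larger than $19$.\qedhere
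\end{enumerate}
\end{proof}

The proof of Theorem \ref{thm:same} relies on the next lemma, which says that the selected noise is sub-Gaussian after a shift. The log-concavity used in its proof is known \cite[Section IV]{SBZ}; we include a short verification.

\begin{lem}\label{lem:select}
For each $k$, there is a number $c_k\geq0$ such that, for all $u$ in the range of $P_{I_k}$,
\[
\E\big[e^{\langle u,\,\xi_k-c_kf_k\rangle}\mid A_k\big]\leq e^{\kappa\|u\|_2^2/2}
\qquad\text{and}\qquad
c_k^2\,\PP(A_k)\leq(\kappa-1)\big(1-\PP(A_k)\big).
\]
\end{lem}

\begin{proof}
Let $Q_j=\PP(\Gamma_{n_k+2j}\geq q_k)$. A non-central $\chi^2$ law is a Poisson mixture of central ones, so for $v$ in the range of $P_{I_k}$,
\[
\PP\big(\|v+\xi_k\|_2^2\geq q_k\big)=\beta\big(\|v\|_2^2/2\big),\qquad\text{where}\quad\beta(x)=e^{-x}\sum_{j\geq0}Q_j\frac{x^j}{j!}.
\]
Observe that $\beta(x)+\beta'(x)=e^{-x}\sum_jQ_{j+1}x^j/j!\leq1$ for $x\geq 0$.

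With $h=q_k/2$, an integration by parts in the incomplete gamma integral gives
\[
\frac{Q_{j+1}}{Q_{j+1}-Q_j}=\int_h^\infty(y/h)^{n_k/2+j}e^{h-y}\,dy,
\]
which increases with $j$. Hence $\rho_j=Q_{j+1}/Q_j$ decreases, and $1\leq\rho_j\leq\rho_0\leq\kappa$. Now $1+\beta'(x)/\beta(x)$ is the mean of $\rho_j$ under weights proportional to $Q_jx^j/j!$. Its derivative with respect to $\log x$ is the covariance of $j$ and $\rho_j$ under these weights, which is non-positive because $\rho_j$ decreases. So $\log\beta$ is concave on $[0,\infty)$, with slope in $[0,\kappa-1]$.

Let $x=\|f_k\|_2^2/2$ and $c_k=\beta'(x)/\beta(x)$. Completing the square in the Gaussian density, then bounding $\log\beta$ by its tangent at $x$, we obtain
\[
\E\big[e^{\langle u,\xi_k\rangle}\mid A_k\big]
=e^{\|u\|_2^2/2}\,\frac{\beta(\|f_k+u\|_2^2/2)}{\beta(x)}
\leq\exp\Big(c_k\langle u,f_k\rangle+\frac{1+c_k}2\|u\|_2^2\Big).
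\]
As $1+c_k\leq\kappa$, the first claim follows. For the second, $\PP(A_k)=\beta(x)$ and $c_k^2\beta(x)=c_k\beta'(x)\leq(\kappa-1)(1-\beta(x))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:same}]
Set $U=\E\|f-f_I\|_2^2$ and $V=\E[1+(2\log n_I+1)OB(f_I)]$. Let $b=\sum_{k:\,I_k\subset I}c_kf_k$ and $\zeta=\xi_I-b$. By Lemma \ref{lem:select},
\[
\E\|b\|_2^2=\sum_kc_k^2\,\PP(A_k)\|f_k\|_2^2\leq(\kappa-1)\sum_k\big(1-\PP(A_k)\big)\|f_k\|_2^2=(\kappa-1)U.
\]

Condition on a value of $I$ with $n_I\geq1$. The $\xi_k$ are independent and $A_k$ depends only on $\xi_k$. The selected $\xi_k$ therefore remain independent, each conditioned on its own event $A_k$. By Lemma \ref{lem:select}, the variables $Z_i=\langle\zeta,r_i\rangle/(\sqrt\kappa\,\|r_i\|_2)$ satisfy $\E[e^{sZ_i}\mid I]\leq e^{s^2/2}$ for all $s\in\R$. Expanding at $s=0$ shows that they are conditionally centered, with variance at most $1$. This is \eqref{eq:three} when $n_I=1$. When $n_I\geq2$, put $t=\sqrt{2\log n_I}$. The inequality $y_+^2\leq4(et)^{-2}e^{ty}$ and the fact that $2e^2\log2>8$ give
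\[
\E\big[(|Z_i|-t)_+^2\mid I\big]\leq8(et)^{-2}e^{-t^2/2}\leq1/n_I.
\]
So \eqref{eq:three} holds conditionally on $I$, and the derivation of \eqref{eq:inside} used nothing else about the noise. We apply it to $\zeta$ with noise level $\sqrt\kappa$, which multiplies $OB(f_I)$ by at most $\kappa$. Averaging over $I$, the case $n_I=0$ being trivial, we get $\E\|T(f+\zeta)-f_I\|_2^2\leq\kappa V$.

Next, $P_I(\widetilde f-f-\zeta)=b$ and soft thresholding is $1$-Lipschitz. By \eqref{eq:frame},
\[
\|\widehat f-T(f+\zeta)\|_2^2\leq\sum_i\langle b,r_i\rangle^2=\|b\|_2^2.
\]
Pythagoras' theorem and Minkowski's inequality now yield
\[
\E\|f-\widehat f\|_2^2\leq U+\big(\sqrt{\kappa V}+\sqrt{(\kappa-1)U}\big)^2
=\kappa(U+V)+2\sqrt{(\kappa^2-\kappa)UV},
\]
and the risk bound follows from $2\sqrt{UV}\leq U+V$.

Finally, let $k$ attain the maximum defining $\kappa$, and let $d=n_k$. Multiplying the $\chi^2(d)$ density at $y$ by $y/d$ gives the $\chi^2(d+2)$ density, so $\E[\Gamma_d\mid\Gamma_d\geq q_k]=d\kappa$. For $0\leq s<1/2$, Jensen's inequality gives
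\[
e^{sd\kappa}\leq\E\big[e^{s\Gamma_d}\mid\Gamma_d\geq q_k\big]\leq\alpha^{-1}(1-2s)^{-d/2}.
\]
The choice $s=(1-1/\kappa)/2$ yields $\kappa-1-\log\kappa\leq2\log(1/\alpha)/d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH}
R.~Averkamp and C.~Houdr\'e.
\newblock Wavelet thresholding for non-necessarily Gaussian noise: idealism.
\newblock {\em Ann. Statist.}, 31(1):110--151, 2003.

\bibitem{Can}
Emmanuel~J. Cand\`es.
\newblock Modern statistical estimation via oracle inequalities.
\newblock {\em Acta Numer.}, 15:257--325, 2006.

\bibitem{LNO}
Basile de~Loynes, Fabien Navarro, and Baptiste Olivier.
\newblock Localized Fourier analysis for graph signal processing.
\newblock arXiv:1906.04529, 2019.

\bibitem{Don}
David~L. Donoho.
\newblock De-noising by soft-thresholding.
\newblock {\em IEEE Trans. Inform. Theory}, 41(3):613--627, 1995.

\bibitem{DJ}
David~L. Donoho and Iain~M. Johnstone.
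\newblock Ideal spatial adaptation by wavelet shrinkage.
\newblock {\em Biometrika}, 81(3):425--455, 1994.

\bibitem{GBL}
Franziska G\"obel, Gilles Blanchard, and Ulrike von Luxburg.
\newblock Construction of tight frames on graphs and application to denoising.
\newblock In {\em Handbook of Big Data Analytics}, pages 503--522. Springer, 2018. arXiv:1408.4012.

\bibitem{HVG}
David~K. Hammond, Pierre Vandergheynst, and R\'emi Gribonval.
\newblock Wavelets on graphs via spectral graph theory.
\newblock {\em Appl. Comput. Harmon. Anal.}, 30(2):129--150, 2011.

\bibitem{HMC}
Ruth Heller, Amit Meir, and Nilanjan Chatterjee.
\newblock Post-selection estimation and testing following aggregated association tests.
\newblock arXiv:1711.00497, 2017.

\bibitem{Joh}
Iain~M. Johnstone.
\newblock {\em Gaussian Estimation: Sequence and Wavelet Models}.
\newblock Book manuscript, Stanford University, 2019.

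\bibitem{OH}
Samet Oymak and Babak Hassibi.
\newblock Sharp MSE bounds for proximal denoising.
\newblock arXiv:1305.2714, 2013.

\bibitem{SBZ}
Yin Sun, \'Arp\'ad Baricz, and Shidong Zhou.
\newblock On the monotonicity, log-concavity and tight bounds of the generalized Marcum and Nuttall $Q$-functions.
\newblock {\em IEEE Trans. Inform. Theory}, 56(3):1166--1186, 2010. arXiv:1003.2760.

\end{thebibliography}

\end{document}
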